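# A Short Analysis of Greedy Algorithms for Chance-Constrained Submodular Problems with Variable Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chance constraint allows a solution to exceed its budget only with small probability. For monotone submodular maximization with unit expected weights and item-dependent dispersions, Yan, Do, Shi, Qin and Neumann state that two greedy algorithms achieve the ratios $1/2-o(1)$ and $(1/2-o(1))(1-1/e)$. We give one short argument showing that both achieve $1/2-\zeta/(B+\zeta)$, where $B$ is the budget and $\zeta$ measures the uncertainty of the deterministic optimum. This proves both statements when $\zeta=o(B)$. Some condition is necessary, because a counterexample shows that the unconditional statements are false. For constant uncertainty parameters and growing budgets, we determine the exact limiting ratio, and so prove both statements on the whole range where they are true.

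## 1 Introduction

When the costs of items are random, a solution that is affordable on average may often exceed the budget. *Chance constraints* [1] control this risk by bounding its probability.

*Submodular functions* [8] model objectives with diminishing returns. Chen and Maehara [2] considered their maximization under a chance constraint. Doerr et al. [3] analyzed greedy algorithms that replace the constraint by a tail bound, for items with a common dispersion. Neumann and Neumann [9] obtained similar guarantees for evolutionary algorithms. Yan et al. [10] allowed the dispersions to differ. They studied the generalized greedy algorithm (GGA) and the generalized greedy+Max algorithm (GGMA), which rank items by gain per unit of surrogate weight. Their main results compare the outputs with the deterministic optimum:

- **(C1)** The GGMA is a $(1/2-o(1))$-approximation [10, Theorem 6].
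- **(C2)** The GGA is a $(1/2-o(1))(1-1/e)$-approximation [10, Theorem 4].

Their proof of (C1), the only one we know, adapts the analysis of Yaroslavtsev et al. [11]. It uses three continuous performance functions, a differential inequality and a case distinction, and (C2) is treated separately. For linear costs, Feldman et al. [4, Theorem 7] gave a short discrete analysis of greedy+Max. That analysis also relies on the augmenting item, and it does not cover the nonlinear surrogate.

In this paper, we dispense with the augmenting item and examine one greedy step, the step of smallest density. Every step costs at least $1$, and this compensates for the unit expected weight of the optimal item that no longer fits. A few lines then give the ratio $1/2-\zeta/(B+\zeta)$ for both algorithms (Theorem 2). For $\zeta=o(B)$, this proves (C1) and removes the factor $1-1/e$ from (C2).

**Without a condition on the uncertainty, (C1) and (C2) are false.** The limit behind the $o(1)$ is not specified in [10]. In [3], the budget grows while the violation probability and the dispersion stay constant. Theorem 1 refutes both statements in that regime, and Corollary 1 proves each of them for exactly the constants for which it holds. The proofs in [10] also contain explicit instance-dependent bounds, before the passage to $o(1)$. We recover these without any condition on $\zeta$ (Theorem 4).

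The ingredients are classical. Lemma 1 is the usual density inequality [7, 8], which also appears in [4, 10] and is proved here in full. Stopping when an optimal item ceases to fit follows [4, 10, 11]. Theorem 3 uses the standard recursion for greedy algorithms with approximate selection [5, 6], and Theorem 1 adapts the familiar tight examples with geometrically decreasing gains.

Sections 2 and 3 describe the problem and the algorithms. Section 4 contains the analysis, and the main proof in Section 4.2 is independent of the rest of that section. Section 5 concludes.

## 2 Preliminaries

### 2.1 Problem Definition

Let $V$ be a finite set. For a set function $h$, write $S+j=S\cup\{j\}$ and $h(j\mid S)=h(S+j)-h(S)$. The objective $f:2^V\to\mathbb R_{\ge0}$ is monotone and submodular, that is,
$$f(j\mid S)\ge f(j\mid S')\ge0\qquad\text{for } S\subseteq S',\ j\notin S'.$$

The item weights are independent, and item $j$ has a weight uniform on $[1-\delta_j,1+\delta_j]$ with $\delta_j\in[0,1]$. Let $W(S)$ be the total weight of $S$. Given $B>1$ and $\alpha\in(0,1)$, the task is to maximize $f(S)$ subject to $\Pr[W(S)>B]\le\alpha$.

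As in [10], the benchmark is the deterministic optimum $O$, which maximizes $f$ over all sets of at most $\lfloor B\rfloor$ items.

### 2.2 Surrogate of the Chance Constraint

Put $s_j=\delta_j\sqrt{(1-\alpha)/(3\alpha)}$. The surrogate weight of $S$ is
$$\Gamma(S)=E[W(S)]+\sqrt{\tfrac{1-\alpha}{\alpha}\,\mathrm{Var}[W(S)]}=|S|+\Big(\sum_{j\in S}s_j^2\Big)^{1/2}.$$
The one-sided Chebyshev inequality states that $\Pr[X>E[X]+\lambda]\le \mathrm{Var}[X]/(\mathrm{Var}[X]+\lambda^2)$ for $\lambda>0$. Hence every $S$ with $\Gamma(S)\le B$ satisfies the chance constraint.

An item $j\notin S$ *fits* $S$ if $\Gamma(S+j)\le B$. Single items are assumed feasible in [10], which we take to mean that every item fits $\emptyset$. For fixed $\alpha$ and large $B$ this is automatic.

Since $\sqrt{q+s_j^2}-\sqrt q$ is nonnegative and nonincreasing in $q\geq 0$,
$$1\le\Gamma(j\mid S')\le\Gamma(j\mid S)\le1+s_j\qquad\text{for } S\subseteq S',\ j\notin S'. \tag{1}$$
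Finally, set
$$\zeta=\sum_{j\in O}s_j,\qquad L=\lfloor B\rfloor+\zeta .$$

## 3 Algorithms

The *density* of $j$ at $S$ is $f(j\mid S)/\Gamma(j\mid S)$. Selection by density is Strategy II of [10]. Both algorithms start from $S=\emptyset$ and break ties arbitrarily.

**GGA.** Start with all items in a pool. Repeatedly remove an item of largest density from the pool, adding it to $S$ if it fits and discarding it otherwise. When the pool is empty, return the better of $S$ and the best single item that satisfies the chance constraint.

**GGMA.** While some item fits $S$, record the best set $S+j$ over all fitting items $j$, and then add a fitting item of largest density to $S$. Return the best recorded set.

For either algorithm, let $v_i$ be the $i$-th item added, and put
$$S_i=\{v_1,\dots,v_i\},\qquad c_i=\Gamma(v_i\mid S_{i-1}),\qquad \rho_i=f(v_i\mid S_{i-1})/c_i .$$
The output $T$ satisfies $f(T)\ge f(S_i)$ for every $i$. Theorems 2 and 3 use nothing else about the choice of $T$.

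## 4 Performance of the GGA and the GGMA

### 4.1 Analysis of a Hard Instance

We first show that the guarantee must depend on the uncertainty. Fix $\alpha\in(0,1)$ and $\delta\in(0,1]$, and let
$$K=\delta\sqrt{(1-\alpha)/(3\alpha)}. \tag{2}$$
For $B\ge2+K$, put $k=\lfloor B\rfloor$ and $p=1/((1+K)k-1)\in(0,1)$. The instance $I_B$ has $k$ *safe* items of dispersion $0$ and $k$ *risky* items of dispersion $\delta$. A set with $a$ safe and $r$ risky items has value
$$f=1-(1-p)^a(1-r/k).$$
Adding a safe item gains $p(1-p)^a(1-r/k)$, and adding a risky item gains $(1-p)^a/k$. Both gains are nonnegative and nonincreasing in $a$ and $r$, so $f$ is monotone and submodular.

**Theorem 1.** *On $I_B$, the ratio of both algorithms is at most $1-e^{-1/(1+K)}+o(1)$ as $B\to\infty$.*

*Proof.* The $k$ risky items give $f(O)=1$. At a set of $a<k$ safe items, another safe item fits and has density $p(1-p)^a$. A risky item has the smaller density $(1-p)^a/((1+K)k)$. So both algorithms add the $k$ safe items, after which nothing fits. The output therefore contains at most one risky item, and
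$$f(T)\le1-(1-p)^k(1-1/k)\longrightarrow1-e^{-1/(1+K)}.\qquad\square$$

For $\alpha=0.01$ and $\delta=1$, the limit is below $0.14$, whereas $(1-1/e)/2>0.31$. This refutes the unconditional forms of (C1) and (C2). The deterministic benchmark is not the cause: for large $k$, any $\lfloor k-K\sqrt k\rfloor$ risky items satisfy $\Gamma\le B$ and have value $1-o(1)$.

### 4.2 Analysis of General Instances

Consider a run of either algorithm. Let $t$ be the first index at which some $z\in O\setminus S_t$ does not fit $S_t$. If there is no such index, the run ends only after adding all of $O$, and $f(T)\ge f(O)$. We may therefore assume that $t$ exists. Since every item fits $\emptyset$, we have $t\ge1$. By (1), the weight $G=\Gamma(S_t)$ satisfies
$$G\ge1\qquad\text{and}\qquad G>B-1-s_z\ge B-1-\zeta. \tag{3}$$

**Lemma 1.** *For $1\le i\le t$, we have $f(O)\le f(S_{i-1})+\rho_iL$.*

*Proof.* Each $j\in O\setminus S_{i-1}$ fits $S_0,\dots,S_{i-1}$. It is therefore a candidate when $v_i$ is chosen, and its density is at most $\rho_i$. Monotonicity, submodularity and (1) give
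$$f(O)-f(S_{i-1})\le\sum_{j\in O\setminus S_{i-1}}f(j\mid S_{i-1})\le\rho_i\sum_{j\in O}(1+s_j)\le\rho_iL.\qquad\square$$

**Theorem 2.** *On every instance, the GGA and the GGMA satisfy*
$$f(T)\ge\Big(\frac12-\frac{\zeta}{B+\zeta}\Big)f(O).$$
*In particular, both are $(1/2-o(1))$-approximations whenever $\zeta/B\to0$.*

*Proof.* Let $\rho=\rho_i$ be the smallest of $\rho_1,\dots,\rho_t$. Summing the first $t$ gains gives $f(T)\ge\rho G$. Since $c_i\ge1$, we also have $f(T)\ge f(S_i)\ge f(S_{i-1})+\rho$. By Lemma 1 and (3),
$$f(O)\le f(T)+\rho(L-1)\le f(T)+\rho(G+2\zeta)\le\frac{2G+2\zeta}{G}\,f(T).$$
The ratio is thus at least $\frac12-\frac{\zeta}{2G+2\zeta}$. Adding the two bounds in (3) gives $2G+2\zeta\ge B+\zeta$. $\square$

The budget need not grow in Theorem 2, and in this generality the constant $1/2$ is best possible. With $B=2$, $f(S)=|S|$ and two items of arbitrarily small positive dispersion, both algorithms return one item.

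### 4.3 Analysis of Large Budgets

Applying Lemma 1 at every step gives a bound that matches Theorem 1.

**Theorem 3.** *If $s_j\le K$ for all $j\in O$, then both algorithms satisfy*
$$f(T)\ge\Big(1-\exp\Big(-\frac{B-1-K}{B+\zeta}\Big)\Big)f(O).$$

*Proof.* Let $D_i=f(O)-f(S_i)$, which is nonnegative because $|S_i|\le B$. For $1\le i\le t$, Lemma 1 gives
$$D_i=D_{i-1}-c_i\rho_i\le(1-c_i/L)D_{i-1}\le e^{-c_i/L}D_{i-1}. \tag{4}$$
Hence $D_t\le e^{-G/L}f(O)$. Now use $L\le B+\zeta$ and $G>B-1-K$. $\square$

**Corollary 1.** *Fix $\alpha$ and an upper bound $\delta\in(0,1]$ on the dispersions, and define $K$ by (2). As $B\to\infty$, the worst-case ratio of each algorithm tends to $1-e^{-1/(1+K)}$. In this regime,*

- *(C1) holds if and only if $K\le1/\ln2-1\approx0.443$;*
- *(C2) holds if and only if $K\le1/\ln\frac{2e}{e+1}-1\approx1.632$.*

*Proof.* Theorem 3 with $\zeta\le KB$ gives the lower bound, and Theorem 1 gives the upper bound. Comparing the limit with $1/2$ and $(1-1/e)/2$ gives the thresholds. $\square$

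### 4.4 Analysis of the Instance-Dependent Bounds

For a complete comparison with [10], we also derive the explicit bounds that its two proofs reach before their asymptotic estimates. None of the results above depends on them. For a run of the GGMA in which $t$ exists, the parameters of [10] are
$$c^*=1+s_{v_t},\qquad \eta=\sum_{j\in O\setminus S_{t-1}}\big(\Gamma(j\mid S_{t-1})-1\big),\qquad \phi=\frac{c_t\,(\Gamma(S_{t-1})+c^*)}{G+\eta}.$$

**Theorem 4.** *The GGMA satisfies $f(T)\ge\frac{\phi}{c^*+\phi}f(O)$, and the GGA satisfies $f(T)\ge\frac12(1-e^{-B/L})f(O)$.*

The proof in Appendix A is a condensed, discrete form of the arguments in [10]. The second bound is slightly stronger than the one there, which has the weight of a partial solution in place of $B$. Thus (C1) and (C2) also follow under any reading of $o(1)$ that makes the final estimates of [10] valid.

Those final estimates are the steps that fail in general. On $I_B$ we have $c_t=c^*=1$, $G=(1-o(1))k$ and $\eta=\zeta=Kk$. So $\phi/(c^*+\phi)$ tends to $1/(2+K)$ rather than $1/2$, and $B/L$ tends to $1/(1+K)$ rather than $1$.

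## 5 Conclusion

One density inequality, applied at one step, gives the ratio $1/2-\zeta/(B+\zeta)$ for both the GGA and the GGMA. Neither the augmenting item nor the best single item is needed. For constant uncertainty parameters and growing budgets, the two algorithms have the same limiting worst-case ratio $1-e^{-1/(1+K)}$, which determines when the guarantees stated in [10] hold. The main argument uses the equality of the expected weights, and a comparably sharp analysis for unequal expectations is a natural next question.

## Appendix A: Proof of Theorem 4

### A.1 The GGMA

Write $S=S_{t-1}$ and $\Delta=f(v_t\mid S)$. Every item of $O\setminus S$ fits $S$. Each therefore has density at most $\Delta/c_t$, and $f(S+z)\le f(T)$. By (1), $\Gamma(z\mid S)\ge\Gamma(z\mid S_t)>B-G$, so
$$\sum_{j\in O\setminus(S+z)}\Gamma(j\mid S)\le B+\eta-\Gamma(z\mid S)\le G+\eta .$$
Monotonicity and submodularity now give
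$$f(O)\le f(S+z)+\sum_{j\in O\setminus(S+z)}f(j\mid S)\le f(T)+\frac{\Delta}{c_t}(G+\eta).$$
The item $v_t$ was a candidate at every earlier step. By submodularity and (1), its density there was at least $\Delta/c^*$. Hence
$$f(T)\ge f(S)+\Delta\ge\frac{\Delta}{c^*}\big(\Gamma(S)+c^*\big).$$
Eliminating $\Delta$ from the last two displays gives $f(O)\le(1+c^*/\phi)f(T)$. $\square$

### A.2 The GGA

If no item of $O$ is discarded, then $f(T)\ge f(O)$. Otherwise, let $y$ be the first discarded item of $O$, and let $S_r$ be the partial solution at that moment. Regard $S_r+y$ as the result of step $r+1$.

In each of these $r+1$ steps, the chosen item has the largest density in a pool containing all missing items of $O$. The proof of Lemma 1 therefore applies to each step. So does (4), since $D_0,\dots,D_r\ge0$. As $\Gamma(S_r+y)>B$,
$$(1-e^{-B/L})f(O)\le f(S_r+y)\le f(S_r)+f(\{y\})\le2f(T).\qquad\square$$
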